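\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath,enumitem}
\usepackage[left=2cm,right=2cm,top=2.8cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\imi}{{\rm i}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\halmos}{\hfill$\Box$}
\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{0.5\baselineskip}{-1em}{\normalfont\itshape\bfseries}}
\makeatother

\begin{document}
\title[Quasi-stationarity with a scheduled service rate]{Stretched-exponential convergence to the quasi-stationary distribution for queues with a scheduled service rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The workload of a light-tailed L\'evy-driven queue, conditioned on a busy period longer than $t$, typically approaches its quasi-stationary distribution at speed $1/t$. We allow a deterministic change of the service rate of size at most $a$, planned for the horizon $t$. For spectrally positive, light-tailed and non-singular input, a light-tailed (for instance stationary) initial workload, and $(\log t)^2/t\le a\le\eps/\sqrt t$, we prove that the least possible Kolmogorov distance is $\exp(-\Theta((at)^{2/3}))$. In particular, a change of order $t^{-1/2}$ gives the error $\exp(-ct^{1/3})$. For the Brownian queue started in stationarity, we show that no deterministic schedule of any size improves the exponent $1/3$.
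\end{abstract}
\maketitle

\section{Introduction}
Consider a fluid queue whose netput $X$ is a spectrally positive L\'evy process with $\EE X(1)<0$. A {\it schedule} is a deterministic continuous function $g$ with $g(0)=0$. The value $g(s)$ is the extra service capacity, positive or negative, offered up to time $s$. Until the end $T$ of the busy period, the workload is
\[
Q(s)=Q(0)+X(s)-g(s),\qquad T=\inf\{s\ge0:\ Q(s)\le0\}.
\]
The usual queue has $g=0$. In that case, for light-tailed input, the law of $Q(t)$ given $T>t$ converges to a {\it quasi-stationary (QS) distribution} $\mu$. See Mart\'inez and San Mart\'in \cite{MSM} for Brownian motion, Kyprianou and Palmowski \cite{KP} for L\'evy processes, and Mandjes et al.\ \cite{MPR} for a stationary initial workload.

This convergence is slow. Polak and Rolski \cite{PR} found the speed $1/t$ in special cases. Palmowski and Vlasiou \cite{PV} obtained it, in terms of Laplace transforms, for spectrally one-sided input under an analyticity assumption. For Brownian input, O\c{c}afrain \cite{Oc} proved upper and lower bounds of order $1/t$ for a large class of initial laws. For random walks conditioned to stay positive, expansions to higher orders are given by Denisov et al.\ \cite{DTW} and Tarasov \cite{Ta}. All these results concern time-homogeneous dynamics.

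We ask how far the speed found in \cite{PV} can be improved by scheduling the server. Put
\[
d_t(g):=\sup_{y\ge0}\big|\PP(Q(t)\le y\,|\,T>t)-\mu([0,y])\big|,\qquad
\Delta(t,a):=\inf\{d_t(g):\ g\text{ is $a$-Lipschitz}\}.
\]
Thus $a$ bounds the change in the service rate, and the target $\mu$ is still the QS distribution of the usual queue. Under the light-tail and non-singularity assumptions {\bf (A)} of Section \ref{prel}, we prove that for some $\eps>0$ and all large $t$
\begin{equation}\label{tradeoff}
\exp\big(-C(at)^{2/3}\big)\le\Delta(t,a)\le\exp\big(-c(at)^{2/3}\big),\qquad \frac{(\log t)^2}{t}\le a\le\frac{\eps}{\sqrt t}.
\end{equation}
So a change of $(\log t)^2/t$ in the service rate already makes the error smaller than every power of $1/t$, and a change of $\eps/\sqrt t$ gives $\exp(-ct^{1/3})$. For the Brownian queue started in stationarity we show that the improvement stops there: every schedule has $d_t(g)\ge\exp(-Ct^{1/3})$. Neither the construction nor the lower bounds seem to have appeared before.

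Our schedules depend on $t$ and on the model. They come from a fixed point theorem and are not explicit. The upper bound concerns $Q(t)$ alone, whereas \cite{PV} treats the pair $(Q(0),Q(t))$; the lower bounds apply a fortiori to the pair. We do not treat negative jumps, and for $a>\eps/\sqrt t$ we have a lower bound only for Brownian input.

The closest ideas come from control theory. Alabau-Boussouira et al.\ \cite{ACU} steer parabolic equations with discrete spectrum exactly to the ground state by a bilinear control. On unbounded domains the linear heat equation need not be null controllable from the boundary; see Micu and Zuazua \cite{MZ}. Our problem is nonlinear in $g$ and in general non-local, and it has no spectral gap. For the upper bound we reduce it to a moment problem, in the spirit of Fattorini and Russell \cite{FR}. The lower bounds exploit the principle that reachable states of the heat equation are holomorphic \cite{DE,KNT}. The comparison of a curved boundary with straight lines in Lemma \ref{flux} is a classical device; see Lerche \cite{Le}.

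Section \ref{prel} contains the assumptions and two lemmas on first passage. The main results are stated in Section \ref{main}, where \eqref{tradeoff} is deduced from two propositions. These are proved in Sections \ref{upper} and \ref{lower}. Section \ref{brown} treats arbitrary schedules in the Brownian queue, and Section \ref{ex} returns to the two examples of \cite{PV}.

\section{Preliminaries}\label{prel}
\paragraph{Assumptions} Let $\varphi(p):=\log\EE e^{-pX(1)}$. We refer to the following conditions as {\bf (A)}:
\begin{enumerate}[label=(A\arabic*)]
\item for some $\theta>0$, the function $\varphi$ is finite near $-\theta$ and $\varphi'(-\theta)=0$;
\item the law of $X(1)$ has a non-zero absolutely continuous component;
\item $Q(0)\ge0$ is independent of $X$, $\PP(Q(0)>0)>0$, and $\EE e^{\theta'Q(0)}<\infty$ for some $\theta'>\theta$.
\end{enumerate}
The stationary workload, which is distributed as $\sup_sX(s)$, satisfies (A3), because $e^{\theta''X}$ is a supermartingale for $\theta''$ slightly larger than $\theta$. Put
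\[
\lambda:=-\varphi(-\theta)>0,\qquad \psi(p):=\varphi(p-\theta)+\lambda .
\]
Then $\psi(0)=\psi'(0)=0$. In the proofs we choose the unit of work so that $\psi''(0)=2$. This only multiplies $a$ by a constant.

The letters $c,C$ denote positive constants that depend on the laws of $X$ and $Q(0)$ and may change from line to line. Until the end of Section \ref{lower}, $t$ is large, $g$ is $a$-Lipschitz, and $a$ is in the range \eqref{tradeoff} with $\eps\le1$. The lower limit on $a$ is used only through $(at)^{2/3}/\log t\to\infty$. This lets us absorb powers of $t$ into factors $\exp(-c(at)^{2/3})$.

\paragraph{Classical tools} We use the following facts.
\begin{enumerate}[label=(T\arabic*)]
\item Let $Z$ be a spectrally positive L\'evy process that is not a subordinator, and let $\sigma_x$ be its hitting time of $-x<0$. For $q>0$ we have $\EE e^{-q\sigma_x}=e^{-x\Phi(q)}$, where $\Phi(q)$ is the positive root of $\log\EE e^{-pZ(1)}=q$. Kendall's identity states that $s\,\PP(\sigma_x\in ds)\,dx=x\,\PP(-Z(s)\in dx)\,ds$ for $s,x>0$. See \cite{Ky}.
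\item Esseen's inequality \cite[XVI.3]{Fe}. Suppose that two laws have characteristic functions $\phi_1,\phi_2$ and that one of them has a density bounded by $m$. Then for every $U>0$ their Kolmogorov distance is at most $\int_{-U}^U|\phi_1-\phi_2|\,d\xi/|\xi|+8m/U$.
\item The two-constants theorem \cite{GM}. Given a bounded plane domain, a segment in it and a compact subset of it, there is $\alpha\in(0,1)$, unchanged by dilations, with the following property. An analytic function bounded by $M$ in the domain and by $m\le M$ on the segment is bounded by $m^\alpha M^{1-\alpha}$ on the compact set.
\item Kellogg's theorem \cite[Ch.\ II]{GM}. In a Jordan domain with $C^{1,1/2}$ boundary, harmonic measure is comparable to arc length, uniformly for poles in a compact subset.
\end{enumerate}

\paragraph{Quasi-stationary distribution} The QS distribution has the transform (see \cite{MPR})
\[
\tilde\mu(p)=\int_0^\infty e^{-py}\mu(dy)=\frac{\lambda}{\lambda+\varphi(p)}=\frac{\psi(\theta)}{\psi(\theta+p)} .
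\]
Its density is $\lambda e^{-\theta y}W(y)$, where $W$ is the scale function with transform $1/\psi$. Since $W$ increases, this density is at most $\theta$. By (T1), the busy period of the usual queue started from $\mu$ is exponential with rate $\lambda$.

\paragraph{Change of measure} Let $Y(s):=Q(0)+X(s)$. Define $\PP^*$ by
\begin{equation}\label{tilt}
d\PP^*={\rm const}\cdot{\bf 1}_{\{Q(0)>0\}}\,e^{\theta Y(s)+\lambda s}\,d\PP\qquad\text{on }\mathcal F_s .
\end{equation}
The same formula holds at bounded stopping times. Under $\PP^*$, the process $X$ is centred with exponent $\psi$, and $Y(0)$ is positive and has an exponential moment. There are no negative jumps, so $Y(T)=g(T)$. We write
\[
f(ds):=\PP^*(T\in ds),\qquad\gamma:=\EE^*Y(0),\qquad h(\tau):=\frac{\tau^{-3/2}}{2\sqrt\pi}.
\]
Let $\Phi_a(q)$ be the positive root of $\psi(p)-ap=q$. Since $g(r)\ge-ar$, (T1) gives $(1-e^{-1})\PP^*(T>s)\le\gamma\Phi_a(1/s)$. For large $s$ we have $\Phi_a(1/s)\le C(a+s^{-1/2})$. Hence
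\begin{equation}\label{surv}
\PP^*(T>s)\le Cs^{-1/2},\qquad 0<s\le t .
\end{equation}

\paragraph{The first-passage kernel} Near $0$, let $p(w)$ be the inverse of $w(p)=p\sqrt{\psi(p)/p^2}$. Fix a small $\delta>0$ such that $|\psi(p)-p^2|\le|p|^2/10$ for $|p|\le\delta$, and such that $p(w)$ is analytic with $|p(w)|\le2|w|$ for $|w|\le2\delta$. For real $x$ define
\[
k(\tau,x):=\frac1{2\pi\imi}\int_{-\imi\delta}^{\imi\delta}\psi'(p)\,e^{\tau\psi(p)-px}\,dp .
\]
This function is entire in $\tau$, and it is real for real $\tau$. If $|\arg\tau|\le\pi/4$, then $\Re(\tau\psi(\imi\xi))\le-|\tau|\xi^2/2$ on the path. Hence, for such $\tau$ and $j,l\le2$,
\begin{equation}\label{kb}
|\partial_\tau^j\partial_x^lk(\tau,x)|\le C|\tau|^{-1-j-l/2}.
\end{equation}
For real $\tau\ge1$ and $j\le2$, exact integration and Laplace's method give, respectively,
\begin{equation}\label{k0}
\partial_\tau^jk(\tau,0)=O(e^{-c\tau}),\qquad\partial_\tau^j\partial_xk(\tau,0)=h^{(j)}(\tau)+O(\tau^{-2-j}).
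\end{equation}
The process $k(\tau-r,Y(r)-y)$, $r\ge0$, is a mixture of exponential $\PP^*$-martingales. By optional stopping,
\begin{equation}\label{mart}
\begin{split}
K_r(\tau,y)&:=\EE^*[k(\tau-r,Y(r)-y);\,T>r]\\
&\phantom{:}=\EE^*k(\tau,Y(0)-y)-\EE^*[k(\tau-T,g(T)-y);\,T\le r].
\end{split}
\end{equation}

\begin{lemma}\label{expansion}
There are a constant $B_0$ and real polynomials $V_n$, with $V_0(x)=x$ and
\begin{equation}\label{Vn}
|V_n(x)|\le|x|\big(C(1+x^2/n^2)\big)^n,\qquad n\ge1,
\end{equation}
such that $k_N(\tau,x):=\sum_{n=0}^NV_n(x)h^{(n)}(\tau)$ has the following properties, uniformly in $N\ge1$ and $j=0,1$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau\ge B_0N$ and $|x|\le\sqrt\tau$, then $\partial_\tau^jk(\tau,x)=\partial_\tau^jk_N(\tau,x)+O(e^{-cN})$.
\item If $\tau\in\mathbb C\setminus(-\infty,0]$ and $|\tau|\ge B_0(N+x^2)$, then $|\partial_\tau^jk_N(\tau,x)|\le C|x||\tau|^{-3/2-j}$.
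\end{enumerate}
\end{lemma}
\begin{proof}
Write $e^{-xp(w)}=\sum_mc_m(x)w^m$ and put $V_n:=-c_{2n+1}$. For $m\ge1$ and $r\le\delta$, Cauchy's inequality applied to $e^{-xp(w)}-1$ gives $|c_m(x)|\le2|x|r^{1-m}e^{2r|x|}$. The choice $r=\min(\delta,n/|x|)$ yields \eqref{Vn}. It follows that the term with index $n\ge1$ in $\partial^j_\tau k_N$ is at most $C|x||\tau|^{-3/2-j}\big(C(n+x^2)/|\tau|\big)^n$. This proves (ii) for large $B_0$.

For (i), substitute $p=p(w)$ to get
\[
\partial_\tau^jk(\tau,x)=\frac1{\pi\imi}\int w^{1+2j}e^{\tau w^2-xp(w)}\,dw .
\]
The endpoints lie within $\delta/10$ of $\pm\imi\delta$. So we may move the path to $[-\imi\delta,\imi\delta]$ at a cost $O(e^{-c\tau+C\sqrt\tau})$. Put $\rho:=\sqrt{N/\tau}$, which is at most $\delta$ for large $B_0$. On the part of the path where $|w|\ge\rho$, the integrand is $O(e^{-\tau|w|^2+2\sqrt\tau|w|})=O(e^{-N/2})$.

Cauchy's inequality on $|w|=2\rho$ gives $|c_m(x)|\le e^{4\sqrt N}(2\rho)^{-m}$. On $|w|\le\rho$ we may therefore replace $e^{-xp(w)}$ by its Taylor polynomial of degree $2N+2$, at a cost $O(e^{4\sqrt N}4^{-N})$. At $w=\pm\imi\rho v$ with $v\ge1$, this polynomial times $e^{\tau w^2}$ is bounded by
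\[
(2N+3)e^{4\sqrt N}\max(1,v/2)^{2N+2}e^{-Nv^2}\le Ce^{-Nv^2/2}.
\]
So the path can then be extended to the whole imaginary axis at a cost $O(e^{-cN})$. There the terms with even $m$ integrate to zero, and the term $m=2n+1$ gives $-c_{2n+1}(x)h^{(n+j)}(\tau)$.
\end{proof}

\paragraph{The law of the busy period} The next lemma is uniform over $a$-Lipschitz schedules.

\begin{lemma}\label{flux}
\begin{enumerate}[label=(\roman*)]
\item If $t/4\le r\le t/2$, $r+t/4\le\tau\le2t$, $|y|\le at$ and $j=0,1$, then
\[
\partial_\tau^jK_r(\tau,y)=\gamma h^{(j)}(\tau)+O(at^{-1-j}).
\]
\item Let $t/4\le r\le t$ and $2\le A\le t$, and suppose that $g$ is constant on $[r,\infty)$. Then on $[r+A,2t]$ the measure $f(ds)-K_r(s,g(r))\,ds$ has total variation $O(te^{-cA})$.
\item On $(t/2,t]$, the measure $f$ is the sum of two positive measures. The first has density $\gamma h(s)+O(a/t)$ and the second has mass $O(e^{-ct})$.
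\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{mart},
\begin{multline*}
K_r(\tau,y)=\EE^*[k(\tau,Y(0)-y)-k(\tau,-y)]+k(\tau,-y)\PP^*(T>r)\\
-\EE^*[k(\tau-T,g(T)-y)-k(\tau,-y);\,T\le r].
\end{multline*}
We use \eqref{surv}--\eqref{k0} and $at\ge1$. The first term is $\gamma h(\tau)+O((1+|y|)t^{-2})$. Next, $\partial_\tau^jk(\tau',-y)=O(at^{-1/2-j})$ for $\tau'\ge t/4$ and $j\le2$. So the second term is $O(a/t)$, and the integrand in the third is $O(aTt^{-3/2})$. Finally, $\EE^*[T;T\le r]\le C\sqrt t$. Differentiating in $\tau$ improves each of these bounds by a factor $1/t$.

For (ii) and (iii) we first split the law of $X(s)$, following Stone \cite{St}. By (A2), the law of $-X(2)$ has a component with a smooth, compactly supported density, of some mass $\alpha\in(0,1)$. Write $-X(s)$, $s\ge2$, as a sum of $n=\lfloor s/2\rfloor$ copies of $-X(2)$ and a remainder. Let $\varrho_s$ be the part of its law in which no copy uses the smooth component. Then
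\[
\PP^*(-X(s)\in dx)=q_s(x)\,dx+\varrho_s(dx),\qquad\|\varrho_s\|=(1-\alpha)^n.
\]
On $|\xi|\ge\delta$, the characteristic function of $X(2)$ has modulus bounded away from $1$. Hence the Fourier transform of $q_s$ is bounded there by $ne^{-cn}$ times a fixed integrable function. Fourier inversion gives $q_s(x)=\frac1{2\pi\imi}\int_{-\imi\delta}^{\imi\delta}e^{s\psi(p)-px}dp+O(e^{-cs})$. After an integration by parts we obtain
\begin{equation}\label{qs}
q_s(x)\le Cs^{-1/2},\qquad\frac xs\,q_s(x)=k(s,x)+O\big((1+|x|)e^{-cs}\big).
\end{equation}

Let $t/4\le r\le t$. By this splitting and Chernoff's bound, $\PP^*(Y(r)\in dx,T>r)$ is the sum of a positive measure of mass $O(e^{-ct})$ and a measure $u(x)\,dx$, where $0\le u\le C$ and $u$ vanishes outside $(g(r),t]$. Start $Y$ at time $r$ from $u(x)\,dx$. Let $\bar g$ be an affine function with slope in $[-a,a]$ and $|\bar g(r)|\le t$. By Kendall's identity, the first time at which $Y\le\bar g$ has, at $s\ge r+2$, the density
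\begin{equation}\label{kendall}
\int u(x)\,\frac{(x-\bar g(r))^+}{s-r}\,q_{s-r}(x-\bar g(s))\,dx+O(te^{-c(s-r)}).
\end{equation}
Taking $\bar g\equiv g(r)$ and using \eqref{qs} proves (ii).

(iii) Take $r=t/4$ and $t/2\le s_1<s_2\le t$. Let $g_\pm$ be the lines through $(s_1,g(s_1))$ with slopes $\pm a$, and let $T_\pm$ be the first times from $r$ on at which $Y\le g_\pm$. We have $g_+\le g\le g_-$ before $s_1$, and the reverse inequalities after $s_1$. So for the process started from $u$,
\[
\{s_1<T_-\le s_2\}\subset\{s_1<T\le s_2\}\subset\{s_1<T_+\le s_2\}.
\]
For $x>g(r)$ and $s\in[s_1,s_2]$ we have $(x-g_\pm(r))^+=x-g_\pm(s)+O(at)$. Also $\int u\le Ct^{-1/2}$ by \eqref{surv}. By \eqref{qs} and \eqref{kendall}, the densities of $T_\pm$ on $[s_1,s_2]$ are thus $K_r(s,g_\pm(s))+O(a/t)$. By (i), both equal $\gamma h(s)+O(a/t)$. Since $s_1$ and $s_2$ are arbitrary, (iii) follows.
\end{proof}

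\section{Main results}\label{main}
If the usual queue starts from $\mu$, then $e^{\lambda s}\PP(T\in ds)$ is a multiple of Lebesgue measure. The two propositions below determine how closely a schedule can imitate this near time $t$. In both, {\bf (A)} holds, $\eps$ is small enough, $t$ is large and $a$ is in the range \eqref{tradeoff}.

\begin{proposition}\label{flat}
There are a number $A\in[c(at)^{2/3},t/4]$, a number $f_1\in[ct^{-3/2},1]$ and an $a$-Lipschitz schedule vanishing outside $[t-2(at)^2,t-A]$, such that $f(ds)-f_1\,ds$ has total variation at most $e^{-cA}$ on $[t-A,t+A]$.
\end{proposition}

\begin{proposition}\label{notflat}
Let $A=C_*(at)^{2/3}$, where $C_*$ is a sufficiently large constant. For every $a$-Lipschitz schedule that is constant on $[t,\infty)$ and every $f_1\in[0,\lambda]$,
\[
\sup_{A\le s\le2A}\big|f((t+A,t+s])-f_1(s-A)\big|>e^{-\lambda A/2}.
\]
\end{proposition}

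\begin{theorem}\label{thm1}
Let $X$ be a spectrally positive L\'evy process and assume {\bf (A)}. There are $\eps,c,C,t_0>0$ such that, for $t\ge t_0$ and $(\log t)^2/t\le a\le\eps/\sqrt t$,
\[
\exp\big(-C(at)^{2/3}\big)\le\Delta(t,a)\le\exp\big(-c(at)^{2/3}\big).
\]
The upper bound is achieved by a schedule that vanishes before time $t-2(at)^2$ and has $g(t)=0$, so that the total capacity is unchanged.
\end{theorem}
\begin{proof}
{\it Upper bound.} Take the schedule of Proposition \ref{flat}. For $|r-t|\le A$ and $\Re p>0$ put
\[
m_r(p):=\EE^*[e^{-pQ(r)};T>r],\qquad\Xi_r(p):=\psi(p)m_r(p)-f_1 .
\]
Both $|\psi(p)|$ and $|\Xi_r(p)|$ are at most $C(1+|p|^2)$. Optional stopping of $e^{-pY(r)-r\psi(p)}$ gives, for $r_1<r_2$ in this window,
\[
\Xi_{r_2}=e^{(r_2-r_1)\psi}\,\Xi_{r_1}-\psi\int_{(r_1,r_2]}e^{(r_2-s)\psi}\,(f(ds)-f_1\,ds).
\]
Use $(r_1,r_2)=(t-A,t)$ if $\Re\psi(p)\le0$, and $(r_1,r_2)=(t,t+A)$ otherwise. In both cases
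\begin{equation}\label{Xi}
|\Xi_t(p)|\le C(1+|p|^2)\big(e^{-A|\Re\psi(p)|}+e^{-cA}\big).
\end{equation}

Let $\sigma^2$ and $\Pi^*$ be the Gaussian coefficient and the jump measure under $\PP^*$. Then $\psi'(p)=\sigma^2p+\int x(1-e^{-px})\Pi^*(dx)$, so that $\Re\psi'(p)\ge\psi'(\theta/4)>0$ for $\Re p\ge\theta/4$. In this half-plane $\Re\psi$ therefore increases along horizontal lines at a rate bounded below. Hence $|\Re\psi|\ge c$ on at least half of the area of any disc of radius $\theta/4$ contained in it. Averaging the subharmonic function $\log|\Xi_t|$ over such discs and using \eqref{Xi}, we get
\[
|\Xi_t(p)|\le C(1+|p|^2)e^{-cA},\qquad\Re p\ge\theta/2 .
\]
By Cauchy's inequality, $\Xi_t'$ satisfies the same bound on $\Re p=\theta$. By \eqref{tilt},
\[
\EE[e^{-\imi\xi Q(t)}\,|\,T>t]=\frac{m_t(\theta+\imi\xi)}{m_t(\theta)}
=\tilde\mu(\imi\xi)\,\frac{f_1+\Xi_t(\theta+\imi\xi)}{f_1+\Xi_t(\theta)}
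=\tilde\mu(\imi\xi)+O\big(|\xi|(1+\xi^2)e^{-cA}\big).
\]
Now (T2) with $U=e^{cA/4}$ gives $d_t(g)\le Ce^{-cA/4}$.

{\it Lower bound.} Let $A$ be as in Proposition \ref{notflat}, and suppose that $d_t(g)\le e^{-3\lambda A}$. We may take $g$ constant after $t$. The probability that the busy period lasts for a further time $s$ is monotone in the workload. Hence $|\PP(T>t+s\,|\,T>t)-e^{-\lambda s}|\le d_t(g)$ for all $s\ge0$. By \eqref{tilt},
\[
f(t+ds)=m\,e^{\lambda s}\,\PP(T-t\in ds\,|\,T>t),\qquad m:=\EE^*[e^{-\theta Q(t)};T>t]\le1 .
\]
Integration by parts gives $f((t+A,t+s])=\lambda m(s-A)+O(e^{-\lambda A})$ for $A\le s\le2A$. This contradicts Proposition \ref{notflat}.
\end{proof}

\begin{theorem}\label{thm2}
Let $X$ be a Brownian motion with negative drift, and let $Q(0)$ be independent of $X$ with the stationary workload distribution. There are $C,t_0>0$ such that $d_t(g)\ge\exp(-Ct^{1/3})$ for all $t\ge t_0$ and all continuous schedules $g$.
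\end{theorem}

\section{Proof of Proposition \ref{flat}}\label{upper}
We shall fix a constant $D$, then a large $B\ge B_0$ and small $\eta,\eps$, and finally a small $c_1$ with $Bc_1^3\le1$. Put
\[
N:=\lfloor c_1(at)^{2/3}\rfloor,\qquad A:=BN,\qquad\ell:=AN^2\le(at)^2\le\eps^2t,\qquad t':=t-A .
\]
We look for a schedule $g(r)=b(t'-r)$, where $b$ is $a$-Lipschitz and vanishes outside $[A,\ell]$. In particular $|b(\tau)|\le a\tau\le\sqrt\tau$ for $0\le\tau\le t$.

\paragraph{Reduction to a moment problem} Let $F(s):=K_{t'-A}(t'+s,0)$ for $0\le s\le2A$. By Lemma \ref{flux}(ii), the measure $f(t'+ds)-F(s)\,ds$ has total variation $O(te^{-cA})$ on $[0,2A]$. Define the operator $\mathcal V_x:=\sum_{n=0}^NV_n(x)\partial_\tau^n$, which vanishes for $x=0$. For a smooth function $\phi(\tau)$ put
\[
\Lambda[\phi]:=\EE^*\big[(\mathcal V_{Y(0)}\phi)(t');\,Y(0)\le N\big]-\EE^*\big[(\mathcal V_{g(T)}\phi)(t'-T);\,A\le t'-T\le\ell\big].
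\]
Let $\phi_s(\tau):=(\tau+s)^{-5/2}$. We have $\PP^*(Y(0)>N)\le Ce^{-cN}$ and $N\le\sqrt{t'}$. So \eqref{mart} and Lemma \ref{expansion}(i) give $F'(s)=-\frac3{4\sqrt\pi}\Lambda[\phi_s]+O(e^{-cN})$. It is therefore enough to find $b$ such that
\begin{equation}\label{goal}
\Lambda[\phi_s]=O(e^{-cN}),\qquad0\le s\le2A .
\end{equation}
Indeed, we can then take $f_1=F(0)$. Lemma \ref{flux}(iii) on $[t-A,t]$ shows that $f_1$ is of order $t^{-3/2}$.

\paragraph{A reproducing kernel} We use the variables $v=\ell/\tau$ and $z=\sqrt{v-1}$, and write
\[
\phi_s(\tau)=J(\tau)G_s(z),\qquad J(\tau):=\tau^{-5/2}e^{v/N},\qquad G_s(z):=e^{-v/N}(1+sv/\ell)^{-5/2}.
\]
The point of this factorization is that the even functions $G_s$ are almost band-limited. Since $s/\ell\le2/N^2$, we have $\Re(1+sv/\ell)\ge1/2$ for $|\Im z|\le N/2$. In this strip $G_s$ is analytic and $|G_s(x+\imi y)|\le Ce^{(y^2-x^2)/N}$. Shifting the contour shows that its Fourier transform is at most $C\sqrt Ne^{-N|\xi|/4}$ for $|\xi|\ge1$.

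Fix a function $\kappa$ whose Fourier transform is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\kappa$ is even and entire, and $|\kappa(z)|+|\kappa'(z)|\le Ce^{2|\Im z|}(1+|z|)^{-2}$. With $\bar\kappa(z,y):=\kappa(z-y)+\kappa(z+y)$, Fourier inversion gives
\begin{equation}\label{repr}
G_s(z)=\int_0^\infty\bar\kappa(z,y)G_s(y)\,dy+O(e^{-N/8}),\qquad|\Im z|\le N/8 .
\end{equation}
Put
\[
H(\tau,y):=J(\tau)\bar\kappa(z,y),\qquad E_s(\tau):=\phi_s(\tau)-\int_0^\infty H(\tau,y)G_s(y)\,dy .
\]
These functions are analytic in $\Re\tau>0$, because $\bar\kappa$ is even in $z$.

We need to apply $\mathcal V_x$ to them in two cases: when $\tau\in[A,\ell]$ and $|x|\le a\tau$, and when $\tau=t'$ and $|x|\le N$. In the second case $|z|\le1$. We claim that in both cases, if $B^{-1}+\eps$ is small, then for $y\ge0$ and $j=0,1$
\begin{equation}\label{pert}
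\big|\partial_y^j(\mathcal V_xH-xH)\big|\le\frac{C(B^{-1}+\eps^2)\,|x|J(\tau)}{(1+||z|-y|)^2},\qquad|\mathcal V_xE_s|\le C|x|J(\tau)e^{-N/8}.
\end{equation}

To see this, let $1\le n\le N$ and $\rho:=\min(1,n/\sqrt v)/100$. Let $|\tau_*-\tau|\le\rho\tau$, and let $v_*,z_*$ correspond to $\tau_*$. Then $|v_*-v|\le2\rho v\le nN/50$, because $v\le N^2$. For a suitable sign of $z_*$,
\[
|z_*-z|\le\min\big(\sqrt{2\rho v},\,2\rho v/|z|\big)\le1+n/35 ,
\]
where the first bound is used for $v\le2$ and the second for $v\ge2$. Consequently $|\Im z_*|\le2+n/35\le N/8$, and
\[
|J(\tau_*)|\le C^nJ(\tau),\qquad|\partial_y^j\bar\kappa(z_*,y)|\le C^n(1+||z|-y|)^{-2}.
\]
Cauchy's inequality for the $n$th derivative in $\tau$ brings in the factor $n!(\rho\tau)^{-n}\le(100\max(n,\sqrt v)/\tau)^n$. Moreover,
\[
\Big(1+\frac{x^2}{n^2}\Big)\frac{\max(n,\sqrt v)}\tau\le\frac NA+\frac{x^2\max(1,\sqrt v)}{\tau}\le\frac1B+\eps^2 .
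\]
Here the term with $x^2$ is at most $a^2\ell$ in the first case, and at most $N^2/t'$ in the second. Using \eqref{Vn} and summing a geometric series, we obtain \eqref{pert}.

\paragraph{The fixed point} Let $\mathcal S$ be the set of real Lipschitz functions $\beta$ on $[0,\infty)$ with $|\beta(z)|,|\beta'(z)|\le D(1+z)^{-2}$ almost everywhere. This set is convex, and it is compact in the uniform norm. Let $\chi_0$ be $0$ on $[0,\eta]$ and $1$ on $[2\eta,\infty)$. Let $\chi_1$ be $1$ on $[0,N/4]$ and $0$ on $[N/2,\infty)$. Both are linear in between. To $\beta\in\mathcal S$ we associate
\begin{equation}\label{defb}
b(\tau):=\frac{(\chi_0\chi_1\beta)(z)}{t\,J(\tau)\,|d\tau/dz|}=\frac{\ell^{3/2}}{2t}\,\frac{e^{-v/N}}{z\sqrt v}\,(\chi_0\chi_1\beta)(z),\qquad0<\tau<\ell,
\end{equation}
and we put $b=0$ elsewhere. Then $b$ vanishes outside $[A,\ell]$. Since $|dz/d\tau|=v^2/(2z\ell)$, we have $|b'|\le C_\eta D\sqrt\ell/t\le C_\eta D(Bc_1^3)^{1/2}a$, where $C_\eta$ depends only on $\eta$. The final choice of $c_1$ makes $b$ $a$-Lipschitz. Write $\Lambda_\beta$ for the corresponding functional, put $f_0:=\gamma h(t)$, and define
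\[
(\mathcal T\beta)(y):=\frac t{f_0}\,\Lambda_\beta[H(\cdot,y)]+\int_0^\infty(\chi_1\beta)(z)\,\bar\kappa(z,y)\,dz .
\]

We show that $\mathcal T$ maps $\mathcal S$ into itself. The following estimates hold for both $\mathcal T\beta$ and its derivative. By \eqref{pert} and $J(t')\le Ct^{-5/2}$, the first expectation in $\Lambda_\beta$ contributes at most $C_1(1+y)^{-2}$.

For the second expectation we use Lemma \ref{flux}(iii). On $[A,\ell]$, the law of $t'-T$ has density $f_0(1+O(\eps))$, up to a measure of mass $O(e^{-ct})$. The latter measure contributes $o(1)(1+y)^{-2}$, because $|b|J$ and $z$ are bounded by powers of $t$ on the support of $b$. By \eqref{defb},
\[
t\int b(\tau)H(\tau,y)\,d\tau=\int_0^\infty(\chi_0\chi_1\beta)(z)\,\bar\kappa(z,y)\,dz .
\]
So the main term of the second expectation cancels the integral in $\mathcal T\beta$, except for a part with $z\le2\eta$. The remaining terms are bounded by means of \eqref{pert}, \eqref{defb} and
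\[
\int_0^\infty(1+z)^{-2}(1+|z-y|)^{-2}\,dz\le C(1+y)^{-2}.
\]
Altogether,
\[
|\mathcal T\beta(y)|,\ |(\mathcal T\beta)'(y)|\le\big(C_1+C_2D(\eta+B^{-1}+\eps)+o(1)\big)(1+y)^{-2},
\]
where $C_1$ and $C_2$ depend only on the model. We take $D=3C_1$ and $C_2(\eta+B^{-1}+\eps)\le1/3$. Then $\mathcal T\mathcal S\subset\mathcal S$ for large $t$.

Next, $\mathcal T$ is continuous. Suppose that two $a$-Lipschitz schedules differ by at most $x$. By the strong Markov property, the difference of their busy periods is stochastically bounded by the time that $X(r)+ar$ needs to reach $-x$. By (T1), this time tends to $0$ in probability as $x\downarrow0$. The integrand of the second expectation in $\Lambda_\beta[H(\cdot,y)]$ is a bounded continuous function of $T$, and this function depends continuously on $\beta$ in the uniform norm. So $\beta\mapsto\mathcal T\beta(y)$ is continuous for each $y$. In the compact set $\mathcal S$, pointwise convergence is uniform.

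By Schauder's theorem there is $\beta\in\mathcal S$ with $\mathcal T\beta=\beta$. Multiply this equation by $G_s(y)$, integrate, and use \eqref{repr}. We get
\[
\frac t{f_0}\Lambda_\beta[\phi_s]=\frac t{f_0}\Lambda_\beta[E_s]+\int_0^\infty(1-\chi_1)\beta\,G_s\,dz+O(e^{-N/8}).
\]
The first term on the right is $O(e^{-cN})$ by \eqref{pert}. So is the second, because $|G_s(z)|\le e^{-N/16}$ for $z\ge N/4$. This proves \eqref{goal}.
\halmos

\section{Proof of Proposition \ref{notflat}}\label{lower}
We shall fix a large constant $L$, then a small $\eps$, and finally $C_*$. The constants $c,C$ below do not depend on these. Suppose that the assertion fails for some $g$ and $f_1$. Put $N:=\lfloor A/(4B_0)\rfloor$ and $b(\tau):=g(t-\tau)-g(t)$. Then $|b(\tau)|\le a\tau$ and $b(\tau)^2\le\eps^2\tau$. Let $\bar f(\tau)\le Ct^{-3/2}$ be the density in Lemma \ref{flux}(iii), evaluated at $t-\tau$. Define $F:=F_0-F_1$, where
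\[
F_0(s):=K_{t/2}(t+s,g(t)),\qquad F_1(s):=\int_0^{t/2}k_N(s+\tau,b(\tau))\,\bar f(\tau)\,d\tau .
\]
The function $F$ is analytic in $\mathbb C\setminus(-\infty,0]$. We show that $F'$ is very small near $s=A$ but not at $s=(Lat)^2$, and then compare these two facts.

\paragraph{Smallness near $A$} By \eqref{mart} at $r=t/2$ and $r=t$, and by Lemma \ref{expansion}(i), we have $K_t(t+s,g(t))=F(s)+O(e^{-cN})$ on $[A,2A]$. Lemma \ref{flux}(ii) and our supposition then show that
\[
I(s):=\int_A^s(F(r)-f_1)\,dr=O(e^{-cN}),\qquad A\le s\le2A .
\]
In the domain $\{\Re s>A/2,\ |s|<4A\}$ we have $|s+\tau|\ge A/2+\tau\ge B_0(N+b(\tau)^2)$. So $|I|\le CA$ there, by Lemma \ref{expansion}(ii) and \eqref{kb}. By (T3) and Cauchy's inequality,
\begin{equation}\label{small}
t^{5/2}|F'(s)|\le e^{-cN},\qquad|s-A|\le A/4 .
\end{equation}

\paragraph{Bounds in a large disc} Put $R:=Lat$ and assume that $4L\eps\le1$. Let $s=\zeta^2$, where $|\zeta-R|\le R-\sqrt A$. Then $|s|\le4R^2\le t/4$ and $\Re\zeta\ge\max(\sqrt A,|\zeta|^2/(2R))$. For $\tau\ge0$, both numbers $|\zeta\pm\imi\sqrt\tau|$ are at least $\Re\zeta$, and one of them is at least $|\zeta|$. Therefore
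\[
|s+\tau|\ge\max\big(A,\ |\zeta|^3/(2R)\big),\qquad\text{and also}\quad|s+\tau|\ge\tau/2\quad\text{if }\tau\ge2|s| .
\]
For $2|s|\le\tau\le t/2$ this gives $b(\tau)^2/|s+\tau|\le2a^2\tau\le\eps^2$. For $\tau\le2|s|$ it gives $b(\tau)^2/|s+\tau|\le16a^2R^2\le\eps^2$. So Lemma \ref{expansion}(ii) applies, and splitting the integral at $\tau=2|s|$ yields
\begin{align*}
|F_1'(s)|&\le Cat^{-3/2}\int_0^\infty\frac{\tau\,d\tau}{|s+\tau|^{5/2}}
\le Cat^{-3/2}\Big(\frac1{|\zeta|}+\frac{R^{5/2}}{|\zeta|^{7/2}}\Big)
\le\frac CL\,t^{-5/2}\Big(\frac{2R}{|\zeta|}\Big)^{7/2}.
\end{align*}
By \eqref{surv} and \eqref{kb}, $|F_0'(s)|\le Ct^{-5/2}$. By Lemma \ref{flux}(i), $F_0'(R^2)=\gamma h'(t+R^2)+O(\eps t^{-5/2})$. Choose $L$ large and then $\eps$ small. The subharmonic function $\Psi(\zeta):=\log\big(t^{5/2}|F'(\zeta^2)|\big)$ then satisfies, in the closed disc,
\[
\Psi(R)\ge-C,\qquad\Psi(\zeta)\le C+\tfrac72\log(2R/|\zeta|).
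\]

\paragraph{Conclusion} The function $\log(2R/|\zeta|)$ is non-negative and harmonic in the disc, so its mean over the boundary circle is $\log2$. The circle passes through $\sqrt A$. Its arc $|\zeta-\sqrt A|\le\sqrt A/10$ makes up a fraction at least $c\sqrt A/R$ of it. On this arc $\Psi\le-cN$ by \eqref{small}. The sub-mean value inequality gives
\[
-C\le\Psi(R)\le C-cN\sqrt A/R .
\]
Hence $A^{3/2}\le CLat$, which is false if $C_*$ is large enough.
\halmos

\section{Proof of Theorem \ref{thm2}}\label{brown}
Here no bound on $g$ is given. We first show that a good schedule obeys a one-sided square-root bound, and then continue the workload density analytically.

After scaling, $\varphi(p)=p^2+2\theta p$. Then $\lambda=\theta^2$, $\mu(dy)=\theta^2ye^{-\theta y}dy$, and $Q(0)$ is exponential with rate $2\theta$. Let $b(\tau):=g(t-\tau)-g(t)$. Let $Z$ be a driftless Brownian motion with transition kernel $n_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/(4\tau)}$. By \eqref{tilt} and time reversal, $Q(t)$ given $T>t$ has the density $\theta^2e^{-\theta y}u(y)$, where
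\[
u:=U(0,\cdot),\qquad U(\tau,x):=c_g\,\EE\big[e^{-\theta Z(t)};\ Z>b\text{ on }[\tau,t]\ \big|\ Z(\tau)=x\big]
\]
and $c_g>0$ is a normalizing constant. The function $U$ is bounded. For $x>b(\tau)$ and $\tau<t$ it is positive and smooth, and $U_\tau+U_{xx}=0$. By Pr\'ekopa's theorem \cite{Pr}, marginals of log-concave functions are log-concave. Applying this on finite time grids and passing to the limit shows that $u$ is log-concave.

Suppose that $d_t(g)\le e^{-3\theta M}$ with $M\ge t^{1/3}$. We must show that $M\le Ct^{1/3}$. Put $I(y):=\int_0^y(u(x)-x)\,dx$. Integration by parts gives
\begin{equation}\label{Ismall}
|I(y)|\le Ce^{-\theta M},\qquad0\le y\le2M .
\end{equation}
Hence $L:=\inf\{y\ge1:\ |I(y)|\ge y^2/100\}\ge2M$.

\paragraph{A bound on the schedule} For $4\le y\le L$ we have $\int_{y/4}^{y/2}u\ge cy^2$ and $\int_0^yu\le y^2$. Log-concavity gives $\int_{3y/4}^yu\ge e^{y(\log u)'(y)/2}\int_{y/4}^{y/2}u$. Therefore
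\begin{equation}\label{logu}
(\log u)'(y)\le C/y\quad(4\le y\le L),\qquad\sup_{[y,3y]}u\le Cy\quad(8\le y\le L).
\end{equation}
The second bound follows by using the first at $y/2$ and comparing with the mean of $u$ on $[y/2,y]$.

Fix $0<\tau\le t$ and $x,y>0$. Adding $x(1-r/\tau)^+$ to a path $Z(r)$ that starts at $y$ preserves both $Z(t)$ and the condition $Z>b$. By the Cameron--Martin formula, the new path receives the weight $\exp\big(x(Z(\tau)-y)/(2\tau)-x^2/(4\tau)\big)$. Since $Z(\tau)>b(\tau)$,
\[
u(y+x)\ge u(y)\exp\Big(\frac{x(b(\tau)-y)}{2\tau}-\frac{x^2}{4\tau}\Big).
\]
Letting $x\downarrow0$ gives $b(\tau)\le y+2\tau(\log u)'(y)$. Take $y=\max(8,\sqrt\tau)$ and write $\rho:=\sqrt{1+\tau}$. For a constant $b_0>0$ we obtain
\begin{equation}\label{sqrt}
b(\tau)<b_0\rho,\qquad0\le\tau\le\min(t,L^2).
\end{equation}

\paragraph{A bound on $L$} We claim that $L\le C\sqrt t$. We may assume that $L\ge\sqrt t$, so that $b<y_0:=b_0\sqrt{1+t}$ on $[0,t]$. The hitting time of $y_0$ from $y_0+x$ has the density $p_x(\tau)=xh(\tau)e^{-x^2/(4\tau)}$, whose Laplace transform at $\lambda$ is $e^{-\theta x}$. By the strong Markov property,
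\[
u(y_0+x)=\int_0^tU(\tau,y_0)p_x(\tau)\,d\tau+c_ge^{-\theta y_0}\int_t^\infty e^{-\lambda(\tau-t)}p_x(\tau)\,d\tau .
\]
Passing from $x=2\sqrt t$ to $x=4\sqrt t$ multiplies $p_x(\tau)$ by $2e^{-3t/\tau}$. It multiplies the first integral by at most $2e^{-3}<1$. It multiplies the second integral, which does not depend on $g$, by $2e^{-3}+o(1)$. By log-concavity, $u$ therefore decreases beyond $y_1:=y_0+4\sqrt t$. If $3y_1\le L$, then the definition of $L$ gives $\int_{y_1}^{2y_1}u<2y_1^2<\int_{2y_1}^{3y_1}u$, a contradiction. This proves the claim. In particular $|I(L)|=L^2/100$.

\paragraph{Analytic continuation} Let $\tau_0:=c_0L^2$ and $\rho_0:=\sqrt{1+\tau_0}$. Here $c_0$ is so small that $\tau_0<\min(t,L^2)$ and $(b_0+2)\rho_0\le L$. For $\tau\le\tau_0$ put $S_\tau:=[(b_0+1)\rho,(b_0+2)\rho]$. A Brownian path started in $S_\tau$ has probability at least $c$ of staying above $b_0\rho$ for a time $\tau$ and ending in $S_\tau$. By \eqref{sqrt} and the symmetry of the killed heat kernel,
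\begin{equation}\label{mass}
\int_{S_\tau}U(\tau,x)\,dx\le C\int_{S_\tau}u(y)\,dy\le C\rho^2 .
\end{equation}

Let $\chi(\tau,x)$ be a fixed smooth increasing function of $x/\rho$ that equals $0$ to the left of $S_\tau$ and $1$ to the right of it. Differentiate $\int U\chi\,n_\tau(y-x)\,dx$ in $\tau$ and integrate by parts. For $y>b_0+2$ this gives
\begin{equation}\label{green}
\begin{split}
u(y)={}&\int(U\chi)(\tau_0,x)\,n_{\tau_0}(y-x)\,dx\\
&-\int_0^{\tau_0}\!\!\int_{S_\tau}U\Big(\chi_\tau-\chi_{xx}-\chi_x\frac{y-x}\tau\Big)n_\tau(y-x)\,dx\,d\tau .
\end{split}
\end{equation}
For complex $y$ put $\omega:=\Re(y^2)/|y|^2$. We estimate both terms in the simply connected region
\[
\mathcal R:=\{y:\ |\arg y|<\pi/4,\ |y|<3L,\ \omega|y|>8(b_0+2)\}.
\]
In the first term, $|n_{\tau_0}(y-x)|\le Cn_{\tau_0}(3L-x)$. For $x\ge(b_0+1)\rho_0$, the Brownian bridge of length $\tau_0$ from $3L$ to $x$ stays above $b_0\rho_0$ with probability at least $1-e^{-1}$. So the first term is at most $Cu(3L)$, which is at most $CL$ by \eqref{logu}.

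In the second term, $\Re(y-x)^2\ge\omega|y|^2-2x|y|$. If $\tau\le1$, then $2x|y|\le\omega|y|^2/2$ by the definition of $\mathcal R$. If $\tau\ge1$, then $2x|y|\le\omega|y|^2/2+2x^2/\omega$ and $x^2\le C\tau$. The bracket in \eqref{green} is at most $C\rho^{-2}(1+|y|^2/\tau)$. By \eqref{mass}, the second term is thus at most
\[
e^{C/\omega}\int_0^{\tau_0}\Big(1+\frac{|y|^2}\tau\Big)e^{-\omega|y|^2/(8\tau)}\frac{d\tau}{\sqrt\tau}\le Le^{C/\omega}.
\]
Hence $u$ and $I$ extend analytically to $\mathcal R$. On $[0,3L]$ we have $|I|\le CL^2$ by \eqref{logu}. Integrating $u$ along circular arcs from the real axis gives
\begin{equation}\label{Ibig}
|I(y)|\le L^2e^{C/\omega},\qquad y\in\mathcal R .
\end{equation}
By \eqref{Ismall}, \eqref{Ibig} and (T3) in the disc $|y-M|<M/2$, we also have
\begin{equation}\label{Idisc}
|I(y)|\le e^{-cM},\qquad|y-M|\le M/4 .
\end{equation}

\paragraph{Conclusion} Let $\Omega:=\{w:\ 2\Re w>|w|^{3/2}\}$. Its boundary is the curve $|w|=4\cos^2(\arg w)$, $|\arg w|\le\pi/2$, which is a Jordan curve of class $C^{1,1/2}$. Put $m:=(M/L)^2\le1/4$ and $y=L\sqrt{w+m}$. For $w\in\overline\Omega$ we have $|y|<3L$ and $\omega\ge|w|^{1/2}/2$. Distinguishing the cases $|w|\le m^{2/3}$ and $|w|\ge m^{2/3}$, we also find
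\[
\omega|y|\ge L\,\frac{m+|w|^{3/2}/2}{(m+|w|)^{1/2}}\ge cLm^{2/3}=cM^{4/3}L^{-1/3}\ge ct^{5/18}.
\]
So $y\in\mathcal R$ for large $t$, and $\Psi(w):=\log(|I(y)|/L^2)$ is subharmonic near $\overline\Omega$. On $\partial\Omega$ we have $\Psi\le C|w|^{-1/2}$ by \eqref{Ibig}, and this bound is integrable with respect to arc length. On the arc $|w|\le m/4$ of $\partial\Omega$ we have $\Psi\le-cM$ by \eqref{Idisc}. The point $w=1-m\in[3/4,1]$ corresponds to $y=L$. By (T4),
\[
-\log100=\Psi(1-m)\le C-cMm .
\]
Therefore $M^3\le CL^2\le Ct$.
\halmos

\section{Examples}\label{ex}
We apply the results to the two models worked out in \cite{PV}.

\begin{example}[The $M/E(2,\nu)/1$ queue]
Customers arrive at rate $r$ and bring Erlang$(2,\nu)$ amounts of work, where $2r<\nu$. The initial workload is stationary, and the server works at speed $1+g'(s)$. Then $\varphi(p)=p-r+r\nu^2/(\nu+p)^2$, and {\bf (A)} holds with
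\[
\theta=\nu-(2r\nu^2)^{1/3},\qquad\lambda=\nu+r-\tfrac32(2r\nu^2)^{1/3}.
\]
Suppose that the speed must stay within $t^{-\alpha}$ of $1$, where $1/2<\alpha<1$. By Theorem \ref{thm1}, the least possible error is $\exp(-\Theta(t^{2(1-\alpha)/3}))$. For $\alpha=3/4$ this is $\exp(-\Theta(t^{1/6}))$, and the server needs to leave its usual speed only during the last $2\sqrt t$ units of time.
\end{example}

\begin{example}[Linear Brownian motion]
Let $X(s)=B(s)-s$, where $B$ is a standard Brownian motion, and let $Q(0)$ be exponential with mean $1/2$. Then $\mu(dy)=ye^{-y}dy$. Since $\Delta(t,a)$ does not increase in $a$, Theorems \ref{thm1} and \ref{thm2} together give
\[
\log\frac1{\Delta(t,a)}\asymp\min\big((at)^{2/3},\,t^{1/3}\big)\qquad\text{for all }a\ge\frac{(\log t)^2}t
\]
and large $t$. Thus the exponent grows with the permitted change of rate until $a$ is of order $t^{-1/2}$. Beyond that point, larger changes can improve it only by a constant factor.
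\end{example}

\end{document}
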